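# Malign Fitting: Generalization Can Provably Require Misclassifying Every Training Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald, Yona, Shalit and Carmon showed that fitting all of the training data with a margin can force a linear classifier to fail under distribution shift, even when a non-interpolating classifier succeeds. We ask how little fitting is enough to cause such a failure.

One example is enough, and no shift is needed. We construct a linearly separable problem in dimension at most $4N/\epsilon$ on which a linear classifier with test error $\epsilon$ can be learned from $N$ i.i.d. examples. Yet, with high probability, any learned linear classifier that gets even one training example right has test error at least $\frac12-\epsilon$. We then prove that, for small $\epsilon$ and large $N$, this dimension is optimal up to a universal constant.

## 1 Introduction

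Almost every method for training a classifier tries to get at least some of its training examples right. Methods differ in how hard they try. Overparameterized models are often trained until they interpolate, while regularization, subsampling and held-out post-processing give up part of the fit. Theory shows that interpolation can be harmless [2] and is sometimes necessary [3, 4].

Wald et al. [1] showed that it can also be harmful for every algorithm, even without label noise. In a Gaussian model with two environments, an invariant interpolating classifier exists and an invariant classifier can be learned, but no rule learns a linear classifier with both properties. Their theorem applies to rules that fit *all* $N$ examples with a *positive margin*. The failure occurs in a *shifted* environment, and the dimension is at least of order $N^2$. Their remedy is to fit less.

In this paper we determine how far this separation can be pushed when the data model is unrestricted. Fitting a single example, with no margin, can preclude better-than-chance prediction on the training distribution itself. On our problem, every successful rule has 100% training error. We also show that the overparameterization needed for this is $d/N=\Theta(1/\epsilon)$, whereas standard uniform convergence bounds give only $d/N=\Omega(1)$.

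**Paper organization.** Section 2 states the results. Section 3 proves that fitting precludes generalization, and Section 4 gives a rule that generalizes. Section 5 outlines the lower bound on the dimension. Section 6 discusses related work and limitations. The appendices contain the remaining proofs.

## 2 Statement of Main Results

### 2.1 Preliminaries

**Learning problems.** A *problem* is a prior over distributions $P$ on $\mathbb R^d\times\{\pm1\}$. We draw $P$ from the prior and then draw $S=\{(x_j,y_j)\}_{j\le N}$ i.i.d. from $P$. A *learning rule* is a measurable, possibly randomized map from $S$ to $w\in\mathbb R^d$. It may depend on the prior and has no computational limits. As in [1], the prior prevents a rule from hard-coding the answer.

**Fit and error.** The test error of $w$ is $\mathrm{err}(w)=P(y\langle w,x\rangle\le0)$. We say that $w$ *fits* example $j$ if $y_j\langle w,x_j\rangle\ge0$. A classifier that fits no example therefore has every training point strictly on the wrong side.

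**Data model.** Let $T=\lceil 2N/\epsilon\rceil$. Write $\delta_s$ for the standard basis vectors of $\mathbb R^T$ and $\mathbf 1$ for their sum.

**Definition 1.** Fix $\eta>0$ and $L>T$. The prior draws a matrix $A\in\mathbb R^{T\times(N+1)}$ with rows $a_s$, and a polynomial $p(\tau)=\sum_{k=0}^{2N-2}p_k\tau^k$ with $p_k\in\mathbb R^{N+1}$. All entries are independent standard Gaussians. An example independently draws a uniform label $y$, an *environment* $e\sim\mathrm{Unif}(0,T]$, and $\xi\sim\mathcal N(0,I_{N+1})$. Its *type* is $t=\lceil e\rceil$, and
$$
x=\big(\xi,\ \ A\xi+\eta y(\mathbf 1-L\delta_t),\ \ h\big),\qquad h=\big(e,\ p(e),\ p'(e)+a_t\big).\tag{1}
$$

The dimension is $d=T+3N+4$. Each environment is a pair of Gaussians, and all environments share one singular covariance. The label enters only the middle block, where it is hidden by the noise $A\xi$. The block $h$ carries partial information about $A$. We call a type *seen* if it occurs in $S$.

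### 2.2 Main Results

**Theorem 1.** For every $N\ge3$ and $\epsilon\in(0,\frac14)$, there are $\eta$ and $L$ for which the problem in Definition 1, whose dimension is at most $4N/\epsilon$, has the following properties.

1. **Generalization is attainable.** Algorithm 1 almost surely returns a classifier with test error at most $\epsilon$.
2. **Interpolation is attainable.** For every $P$ there is a classifier $w^\star$ for which $y\langle w^\star,x\rangle$ is the same positive constant in all environments. In particular, $S$ is linearly separable.
3. **Any fit precludes generalization.** For every learning rule, with probability at least $\frac{99}{100}$, either its output $w$ fits no training example or $\mathrm{err}(w)\ge\frac12-\epsilon$.

No construction can do this in substantially fewer dimensions.

**Theorem 2.** There are universal constants $c_0,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$ and $N\ge N_0(\epsilon)$. Suppose that an arbitrary problem in $\mathbb R^d$ satisfies claim 3, and that some rule attains test error at most $\epsilon$ with probability at least $\frac{99}{100}$. Then $d\ge c_0N/\epsilon$.

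Proposition 1 establishes claim 3 of Theorem 1, and Proposition 2 establishes claims 1 and 2. These proofs do not quantify the margin of $w^\star$. Appendix B gives a non-Gaussian variant, still of dimension $O(N/\epsilon)$, whose normalized margin is inverse-polynomial in $N/\epsilon$.

The problem in Theorem 1 has to depend on $N$. Given $N+1$ examples, a rule could ignore the last one, and its output would then usually fit that example.

## 3 Models That Fit an Example Cannot Generalize

Split a classifier into blocks $w=(v,c,b)$ as in (1), and set
$$
g=v+A^\top c,\qquad r=\|(g,b)\|,\qquad W=\langle g,\xi\rangle+\langle b,h\rangle .
$$
Then
$$
y\langle w,x\rangle=yW+m_t,\qquad m_t=\eta\big(\langle c,\mathbf 1\rangle-Lc_t\big),\tag{2}
$$
and on a test example $W$ is independent of $y$. Since $\eta$ is small, a useful classifier must nearly cancel $A^\top c$. We will show that the sample reveals $A^\top c$ for only one direction $c$.

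To identify that direction, let $e_1,\dots,e_N$ be the training environments, which are almost surely distinct. Define
$$
\lambda_j=\prod_{i\ne j}(e_j-e_i)^{-2},\qquad \kappa_j=2\sum_{i\ne j}(e_j-e_i)^{-1}.
$$
For a polynomial $q$ of degree at most $2N-1$, summing the residues of $q(\tau)/\prod_j(\tau-e_j)^2$ gives
$$
\sum_j\lambda_j\big(q'(e_j)-\kappa_jq(e_j)\big)=\text{the coefficient of }\tau^{2N-1}\text{ in }q.\tag{3}
$$
Set $\Lambda=\sum_j\lambda_j$ and $c^\circ=\Lambda^{-1}\sum_j\lambda_j\delta_{t_j}$. Every $\lambda_j$ is a square, so $c^\circ$ is a probability vector that is positive on *every* seen type and zero on the others.

For a classifier $w$, write $c=\sigma c^\circ+\alpha$ with $\alpha\perp c^\circ$. Appendix A proves the following lemma.

**Lemma 1.** There is $\rho\in(0,1)$, depending only on $N$ and $\epsilon$, such that for all $\eta,L$ and every learning rule, the following hold together with probability at least $\frac{99}{100}$.

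- (a) The output satisfies $\|\alpha\|\le\|g\|/\rho$.
- (b) For every $j$, we have $c^\circ_{t_j}\ge\rho$ and $\|(\xi_j,h_j)\|\le1/\rho$.
- (c) For all $(g,b)\ne0$, a test example satisfies $P(|W|\le\rho r)\le\epsilon$.

**Proposition 1.** Claim 3 of Theorem 1 holds with $L=2T+5/\rho^3$ and $\eta=\rho^2/(4L)$.

*Proof.* Work on the event of Lemma 1. By (a), every type $s$ satisfies
$$
\big|m_s-\eta\sigma(1-Lc^\circ_s)\big|\le\eta(\sqrt T+L)\|\alpha\|\le\frac{2\eta Lr}{\rho}=\frac{\rho r}2.\tag{4}
$$

Suppose first that $\eta\sigma\le\rho r/2$. Then $m_s\le\rho r$ on all unseen types. The seen types have mass at most $N/T\le\epsilon/2$, so the test accuracy is at most $\epsilon/2+P(yW>-\rho r)$. The last probability is zero if $r=0$. Otherwise it is at most $\frac12+\frac\epsilon2$, by (c) and the independence of $y$ and $W$. Hence $\mathrm{err}(w)\ge\frac12-\epsilon$.

Suppose instead that $\eta\sigma>\rho r/2$. Then $\sigma>0$ and $r<2\eta\sigma/\rho$. By (2), (4) and (b), every training example satisfies
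$$
y_j\langle w,x_j\rangle\le\frac r\rho+\frac{\rho r}2+\eta\sigma(1-L\rho)\le\eta\sigma\Big(\frac2{\rho^2}+2-L\rho\Big)<0.
$$
Thus $w$ fits no example. ∎

**Implication for non-interpolating algorithms.** The theorem of [1] leaves room for methods that stop short of interpolation. Proposition 1 also covers the usual such methods. Consider a weighted training loss that is strictly decreasing in the margin, plus a nonnegative penalty that vanishes at $w=0$. Any $w$ whose objective is at most that of $w=0$ fits some example. Weight decay, reweighting, subsampling, IRMv1 and V-REx therefore all fail on this problem, at any regularization strength. Holding out part of $S$ does not help, because a classifier that is right on one held-out example fits an example of $S$.

## 4 A Provably Accurate Estimator

The one combination of the rows of $A$ that the sample reveals is enough for prediction.

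> **Algorithm 1.**
>
> 1. Read $e_j$ from each example, and compute $\lambda_j$, $\kappa_j$ and $c^\circ$.
> 2. Using the blocks $h_j$, compute $\hat a=\Lambda^{-1}\sum_j\lambda_j\big[(p'(e_j)+a_{t_j})-\kappa_jp(e_j)\big]$.
> 3. Return $w^\circ=(-\hat a,\,c^\circ,\,0)$.

**Proposition 2.** Claims 1 and 2 of Theorem 1 hold for all $\eta>0$ and $L>T$.

*Proof.* Each coordinate of $p$ has degree at most $2N-2$, so (3) gives $\hat a=A^\top c^\circ$. By (2),
$$y\langle w^\circ,x\rangle=\eta(1-Lc^\circ_t).$$
This equals $\eta$ on every unseen type, so $\mathrm{err}(w^\circ)\le N/T\le\epsilon$.

For claim 2, take $w^\star=(A^\top\mathbf 1,-\mathbf 1,0)$. Then (2) gives $y\langle w^\star,x\rangle=\eta(L-T)>0$ in every environment. ∎

## 5 The Dimension Cannot Be Reduced

We outline the proof of Theorem 2 here and give it in full in Appendix C.

*Proof sketch.* The classifier $w^\circ$ has small scores on most test points and very large negative scores on the training points. We first show that this shape is forced. From a small part of the sample, a rule can learn coordinates in which most pairs of examples are nearly orthogonal. In these coordinates it can change the score of one example while barely changing the scores of most test points. Claim 3 can therefore hold only if typical training scores are far larger in magnitude than all but an $O(\epsilon)$ fraction of test scores.

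We then show that such a function has few degrees of freedom. Up to a negligible remainder, it is determined by its large values on an independent sample of size $O(d)$, and there are only $O(\epsilon d)$ of these. Placing large values on half of a random training set then requires $\epsilon d=\Omega(N)$.

## 6 Discussion and Additional Related Work

The closest result after [1] is due to Ranade and Sahai [5]. In a spiked regression model, they show that good linear prediction can require a squared training loss far above that of the zero predictor. Their efficient predictors overshoot the labels, so they still have the correct sign on every training example. Cheng and Barber [6] identify priors under which near-optimal regression requires training error close to the noise level. Burla and Livni [7] show that all empirical risk minimizers can fail in stochastic convex optimization in linear dimension. To our knowledge, no earlier result forces the misclassification of an entire separable sample, or determines the dimension needed to do so.

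Several of our ingredients have precedents. The vectors $\mathbf 1-L\delta_t$ have the simplex geometry that underlies anti-learning [8]. The block $h$ is a form of polynomial secret sharing [9], in which derivatives have been used as shares before [10]. We use them to make all reconstruction weights positive. The goal of revealing only a sum over whichever parties appear, and the scheme in Appendix B, come from the ad hoc protocols of Beimel, Ishai and Kushilevitz [11]. Theorem 2 uses Forster's transform [12] and adapts the barrier method of Batson, Spielman and Srivastava [13].

Our distributions are more elaborate than the isotropic model of [1], and the theorems describe the worst case. The guarantee for Algorithm 1 concerns average error, since it fails on the seen types. Linearity is also essential, because a non-monotone function of $\langle w^\circ,x\rangle$ can correct the training errors. It remains open how much training error can be forced under rotation-invariant priors such as the one in [1].

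## Appendix A. Proof of Lemma 1

Let $\Theta=(A,p)$ and $\Omega=(y_j,e_j,\xi_j)_{j\le N}$. These are independent, and their laws do not depend on $\eta$ or $L$. It suffices to show that each of (a)–(c) fails with probability at most $1/300$ when $\rho$ is small.

**Part (a).** Condition on $\Omega$, so that $S$ is an affine function of the standard Gaussian vector $\Theta$. Choose a unit vector $\nu\in\mathbb R^{N+1}$ orthogonal to $\xi_1,\dots,\xi_N$.

For $\alpha\perp c^\circ$, Hermite interpolation gives a unique polynomial $q_\alpha$ of degree at most $2N-1$ with
$$q_\alpha(e_j)=0,\qquad q_\alpha'(e_j)=-\alpha_{t_j}\qquad(j\le N).$$
By (3), its coefficient of $\tau^{2N-1}$ is $-\Lambda\langle\alpha,c^\circ\rangle=0$. Hence $\Delta_\alpha=(\alpha\nu^\top,\,q_\alpha\nu)$ is a direction in the parameter space. Adding it to $\Theta$ changes none of $A\xi_j$, $p(e_j)$ and $p'(e_j)+a_{t_j}$, so it leaves $S$ unchanged. The map $\alpha\mapsto\Delta_\alpha$ is linear, so $\|\Delta_\alpha\|\le K\|\alpha\|$ for some finite $K=K(\Omega)$.

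Now also condition on $S$ and on the rule's randomness. This fixes $v$, $c$ and $\alpha$, while the projection of $\Theta$ onto the directions that leave $S$ unchanged remains standard Gaussian. If $\alpha=0$, there is nothing to prove. Otherwise
$$\langle g,\nu\rangle=\langle v,\nu\rangle+\langle c,A\nu\rangle$$
is Gaussian with standard deviation at least $\langle c,\alpha\rangle/\|\Delta_\alpha\|\ge\|\alpha\|/K$. Therefore $\|g\|\ge\|\alpha\|/(1000K)$ except with probability $1/1000$. It remains to take $\rho$ so small that $1000K\le1/\rho$ except with probability $1/1000$.

**Part (b).** Almost surely $\min_jc^\circ_{t_j}>0$ and $\max_j\|(\xi_j,h_j)\|<\infty$. So the probability of (b) tends to one as $\rho\to0$.

**Part (c).** Almost surely, no affine hyperplane contains more than $N+1$ rows of $A$, and the $2N-2\ge N+1$ vectors $(p_k)_{k\ne1}$ span $\mathbb R^{N+1}$. Fix such a $\Theta$. We claim that
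$$P(W=0)\le(N+1)/T<\epsilon\qquad\text{for all }(g,b)\ne0.\tag{5}$$

If $g\ne0$, then $W$ has a density. If $g=0$, write $b=(b_0,b_1,b_2)$, so that
$$W=f(e)+\langle b_2,a_t\rangle,\qquad f(\tau)=b_0\tau+\langle b_1,p(\tau)\rangle+\langle b_2,p'(\tau)\rangle.$$
If $f$ is nonconstant, then $W\ne0$ almost surely. If $f$ is constant and $b_2\ne0$, then $W$ vanishes on at most $N+1$ types. If $b_2=0$, the spanning property shows that $f$ is not the zero polynomial, so again $W\ne0$ almost surely. This proves (5).

Suppose that (c) failed for this $\Theta$ along a sequence $\rho\to0$. Normalize the offending vectors $(g,b)$ and pass to a convergent subsequence. By the reverse Fatou lemma, the limit has $P(W=0)\ge\epsilon$, contradicting (5). So for almost every $\Theta$, (c) holds for all small $\rho$, and its probability tends to one. ∎

## Appendix B. A Variant with Polynomial Margin

**Proposition 3.** The three claims of Theorem 1 also hold, with a different rule in claim 1, for a problem of dimension $O(N/\epsilon)$ in which, with probability at least $\frac{99}{100}$ over $P$,
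$$\frac{y\langle w^\star,x\rangle}{\|w^\star\|\sqrt{\mathbb E_P\|x\|^2}}\ge(\epsilon/N)^{O(1)}.$$

*Proof.* Keep the form of $x$ in (1), with $t$ uniform on $[T]$, and change only $h$. Sections 3 and 4 used three facts about $h$:

- $(\xi,t,h)$ is independent of $y$;
- a rule can compute a probability vector $c^\circ$ on the seen types, together with $A^\top c^\circ$;
- Lemma 1 holds.

We obtain all three with $\rho=(\epsilon/N)^{O(1)}$.

**Construction.** Replace $p$ by standard Gaussian matrices $B\in\mathbb R^{T\times(N+1)}$ and $B'\in\mathbb R^{T\times(N-1)}$, with rows $B_s$ and $B'_s$. Each example draws fresh standard Gaussians $\zeta\in\mathbb R^{N+1}$ and $\zeta'\in\mathbb R^{N-1}$, and forms the list
$$
\big(t,\ \zeta,\ \zeta',\ B\xi,\ (B\zeta+B'\zeta')_{s\ne t},\ a_t+B_t,\ B^\top\mathbf 1\big)
$$
of $k=2T+4N+2$ numbers. Map each number into $(1,2)$ by a fixed increasing bijection, and store it as the length of an independent, uniformly oriented vector in $\mathbb R^3$. These vectors make up $h\in\mathbb R^{3k}$.

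**Decoding.** Let $c^\circ$ be uniform on the seen types. For unseen $s$, the sample reveals the inner products of $(B_s,B_s')$ with all the vectors $(\xi_j,0)$ and $(\zeta_j,\zeta_j')$. These almost surely form a basis of $\mathbb R^{2N}$, so $B_s$ is known. The rule obtains $A^\top c^\circ$ from
$$\sum_{s\text{ seen}}a_s=\sum_{s\text{ seen}}(a_s+B_s)-B^\top\mathbf 1+\sum_{s\text{ unseen}}B_s.$$

**Part (a).** Let $\Omega$ contain all the per-example randomness, and choose $\nu$ as before. For each seen $s$, pick $j$ with $t_j=s$, and let $\pi_s$ solve $\langle\pi_s,\zeta_i'\rangle=\langle\nu,\zeta_i\rangle$ for $i\ne j$. The vector $(\pi_s,-1)$ is normal to $N-1$ independent standard Gaussian vectors in $\mathbb R^N$, so it spans a uniformly random line. A coordinate of a uniform unit vector lies in $[-a,a]$ with probability at most $a\sqrt N$. Hence all the $\pi_s$ have norm at most $1000N^{3/2}$, except with probability $1/1000$.

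For $\alpha\perp c^\circ$, let $\Delta_\alpha$ add $\alpha_s\nu$ to every $a_s$, and add $\alpha_s(-\nu,\pi_s)$ to $(B_s,B'_s)$ for every seen $s$. Since $\sum_{s\text{ seen}}\alpha_s=0$, this leaves $S$ unchanged. The argument of Appendix A now applies to the decoded lists, with $K=O(N^{3/2})$.

**Part (b).** We have $c^\circ_{t_j}\ge1/N$, $\|h\|\le2\sqrt k$ and $\mathbb E\sum_j\|\xi_j\|^2=N(N+1)$. Markov's inequality gives the claim.

**Part (c).** Scale so that $r=1$, and let $\theta=\epsilon/(8k)$. Suppose that some three-dimensional block of $b$ has norm at least $\theta$. Given everything except the orientation of the corresponding block of $h$, the variable $W$ is uniform on an interval of length at least $2\theta$. So $P(|W|\le\rho)\le\rho/\theta$. If there is no such block, then $|\langle b,h\rangle|\le\epsilon/4$ and $\|g\|\ge\frac12$, so $P(|W|\le\rho)\le2(\rho+\epsilon/4)$. Both bounds are at most $\epsilon$ when $\rho\le\epsilon^2/(8k)$.

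Finally, $y\langle w^\star,x\rangle=\eta(L-T)\ge\rho^2/8$. By Markov's inequality, $\|w^\star\|^2$ and $\mathbb E_P\|x\|^2$ are polynomial in $N/\epsilon$ with probability at least $\frac{99}{100}$. ∎

## Appendix C. Proof of Theorem 2

We use the following standard facts.

- **VC theory [14, Chapters 12–13].** If $f$ ranges over a $k$-dimensional function space and $f_0$ is fixed, the sets $\{f\ge f_0\}$ have VC dimension at most $k$, as do the sets $\{f>f_0\}$. Such a class has at most $(3M/k)^k$ traces on $M\ge k$ points. Its empirical masses converge uniformly in probability, at a rate depending only on $k$ and the sample size.
- **Forster's theorem [12].** Take a finite set of at least $m$ vectors in $\mathbb R^m$, every $m$ of which are linearly independent. Some invertible matrix $B$ makes the average of $(Bz)(Bz)^\top/\|Bz\|^2$ over this set equal to $I/m$.

For a sample $R$, write $\Sigma_R=\sum_{z\in R}zz^\top$. Repeated points count as distinct elements.

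### C.1 One sample dominates most of another

**Lemma 2.** Let $R,R'$ be independent samples of size $M\ge200d$ from a distribution on $\mathbb R^d$. With probability $1-\exp(-\Omega(d))$, there is $F\subseteq R'$ with $|F|\le12d$ and
$$\Sigma_{R'\setminus F}\preceq(2M/d)\,\Sigma_R.$$

*Proof.* Draw $m=2M$ points and let $R$ be a uniformly random half. We reveal membership in $R$ one point at a time. Fix $\kappa>0$. Let $X$ be $\kappa I$ plus the sum of $zz^\top$ over the revealed members of $R$, and let $Y$ be the sum over the unrevealed points. We maintain a number $\ell$ with
$$X-\ell Y\succ0,\qquad \Phi:=\mathrm{tr}\big[(X-\ell Y)^{-1}Y\big]\le m.\tag{6}$$

If $\mu_i\ge0$ are the eigenvalues of $X^{-1}Y$, then $\Phi=\sum_i\phi_i$, where $\phi_i=\mu_i/(1-\ell\mu_i)$. So (6) holds initially with $\ell=-d/m$. Deleting a point from $Y$ does not increase any $\mu_i$, and therefore preserves (6).

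Let $\delta=1/(3m)$. Since $\delta\phi_i\le\frac13$, the matrix $G=(X-(\ell+\delta)Y)^{-1}$ is positive definite, and $GY$ has eigenvalues
$$\phi_i'=\frac{\phi_i}{1-\delta\phi_i}\le\tfrac32\phi_i.$$
Raising $\ell$ by $\delta$ increases $\Phi$ by $\delta\sum_i\phi_i\phi_i'\le\delta\,\mathrm{tr}[(GY)^2]$. By the Sherman–Morrison formula, adding $zz^\top$ to $X$ then decreases $\Phi$ by
$$\frac{z^\top GYGz}{1+z^\top Gz}.$$
Over the unrevealed points, the numerators sum to $\mathrm{tr}[(GY)^2]$ and the denominators sum to at most $3m$. So for some unrevealed $z$, the decrease is at least the increase.

Reveal this point and delete it from $Y$. If it belongs to $R$, add it to $X$ and raise $\ell$ by $\delta$. Otherwise put it in $F$. Both outcomes preserve (6).

Stop once $6d$ members of $R$ have been found. Then $\ell=d/m$, and
$$\Sigma_{R'\setminus F}\preceq Y\preceq(2M/d)(\kappa I+\Sigma_R).$$
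Each revealed point belongs to $R$ with conditional probability at least $(M-6d)/(2M)\ge0.45$. So the process stops within $18d$ steps with probability $1-\exp(-\Omega(d))$, uniformly in $\kappa$. There are only finitely many possible sets $F$, so we may let $\kappa\downarrow0$. ∎

### C.2 Large scores on the sample require high dimension

**Lemma 3.** There are universal $c_1,\beta_0>0$ such that the following holds for each fixed $\beta<\beta_0$. Let $S$ be an i.i.d. sample of size $n$ from a distribution $Q$ on $\mathbb R^d$, where $d\le c_1n/\beta$. Let $w$ be any random vector jointly distributed with $S$. Then the event
$$
Q(|\langle w,z\rangle|>1)\le\beta\quad\text{and}\quad|\langle w,z\rangle|\ge H:=20/\sqrt\beta\ \text{ for at least half of the }z\in S\tag{7}
$$
has probability tending to zero as $n\to\infty$, uniformly in $Q$ and $w$.

*Proof.* Put $M=\lfloor n/(100\beta)\rfloor$ and $k=\lceil n/50\rceil$. For small $c_1$, we may pad with zeros so that $d=\lfloor M/200\rfloor$. Extend $S$ by fresh draws to a randomly shuffled sample $R'$ of size $M$, and draw another fresh sample $R$ of size $M$. Given $R$ and $R'$, the positions of $S$ form a uniformly random $n$-subset of $R'$.

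Choose $F$ as in Lemma 2, as a function of $(R,R')$. Outside an event of vanishing probability, (7) implies all of the following:

- $F$ exists and, since $|F|\le0.06M$, we have $|S\cap F|\le n/8$.
- The set $E=\{z\in R:|\langle w,z\rangle|>1\}$ has at most $k$ elements.
- At most $k$ points of $R'\setminus S$ have $|\langle w,z\rangle|>1$.

Using the pseudoinverse, define
$$
w_1=\Sigma_R^+\sum_{z\in R\setminus E}\langle w,z\rangle z,\qquad w_2=\Sigma_R^+\sum_{z\in E}\langle w,z\rangle z.
$$
The scores of $w_1+w_2$ and $w$ agree on the span of $R$, which contains $R'\setminus F$. The vector of scores of $w_1$ on $R$ is an orthogonal projection of a vector in $[-1,1]^M$, so $w_1^\top\Sigma_Rw_1\le M$. For large $n$, Lemma 2 then gives
$$\sum_{z\in R'\setminus F}\langle w_1,z\rangle^2\le401M.$$
Hence at most $3609M/H^2\le n/8$ points of $R'\setminus F$ have $|\langle w_1,z\rangle|\ge H/3$. It follows that the set
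$$U=\{z\in R'\setminus F:|\langle w_2,z\rangle|\ge2H/3\}$$
satisfies
$$|U|\le n+k+\frac n8\le2n,\qquad |U\cap S|\ge\frac n2-\frac n8-\frac n8=\frac n4.$$

Now condition on $(R,R')$. The vector $w_2$ lies in one of $\binom Mk$ fixed subspaces of dimension at most $k$. Each subspace yields at most $(3M/k)^{2k}$ sets $U$. For large $n$, the number of candidate sets is therefore at most $(3M/k)^{3k}\le(2/\beta)^{n/8}$.

A fixed set of size at most $2n$ contains at least $n/4$ points of $S$ with probability at most $2^n(2n/M)^{n/4}\le2^n(201\beta)^{n/4}$. The union bound gives $(C\beta^{1/8})^n$ for a universal $C$. This tends to zero when $\beta_0$ is small. ∎

### C.3 Completing the proof

Write $z=yx$, and let $w$ be the output of the accurate rule. Set
$$\gamma=\sqrt{9\epsilon}/80,\qquad m=\lceil1/(\epsilon\gamma^2)\rceil.$$
Take $n_0$ large in terms of $\epsilon$, and then $N$ large in terms of $n_0$ and $\epsilon$. Split $S$ into its first $n_0$ examples $S_0$ and the remaining $n=N-n_0$ examples $S_1$.

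Let $\mathcal G$ be the event that $\mathrm{err}(w)\le\epsilon$ and $w$ fits no example. By the hypotheses, $\Pr(\mathcal G)\ge0.98$. Call $P$ *typical* if $\Pr(\mathcal G\mid P)\ge\frac12$. By Markov's inequality, $P$ is typical with probability at least $0.96$.

**Step 1: small subspaces have little mass.** Fix a typical $P$ and a subspace $V$ of dimension at most $n_0$. With probability greater than $\frac12$, all sets $\{z\in V:\langle w',z\rangle>0\}$ have empirical mass within $\epsilon$ of their true mass. This event intersects $\mathcal G$. On the intersection, the set for $w'=w$ has empirical mass zero. Therefore
$$P(z\in V)\le\epsilon+\mathrm{err}(w)\le2\epsilon.$$

**Step 2: nearly orthogonal coordinates.** By Step 1, for typical $P$, with probability at least $0.99$ at most $3\epsilon n_0$ points of $S_0$ lie in the span of their predecessors. The other points are linearly independent. Their images under an independent $m\times d$ Gaussian matrix $\Gamma$ almost surely satisfy the hypothesis of Forster's theorem. Let $B$ be the resulting matrix, and put $J=B\Gamma$.

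For a unit vector $v$, define
$$C_v=\{z:|\langle v,Jz\rangle|\ge\gamma\|Jz\|\}.$$
This set includes the kernel of $J$. By Markov's inequality, it contains at most a fraction $3\epsilon+1/(m\gamma^2)\le4\epsilon$ of $S_0$. It is defined by the sign of a quadratic form in $\Gamma z$, and given $\Gamma$ all such sets form a class of VC dimension at most $m^2$. So, except with a further probability $0.01$,
$$
\text{every }C_v\text{ has mass at most }5\epsilon\text{, both under }P\text{ and in }S_1.\tag{8}
$$
Write $\bar z=z/\|Jz\|$, with $\bar z=0$ if $Jz=0$.

**Step 3: the training scores are large.** Let $\theta$ be a median of the numbers $|\langle w,\bar z_i\rangle|$ over $S_1$. On $\mathcal G$ and (8), we have $\theta>0$. By (8), among the examples of $S_1$ with $|\langle w,\bar z_i\rangle|\le\theta$, we can choose $j$ with $Jz_j\ne0$ and then $k$ with $z_k\notin C_{J\bar z_j}$. Put
$$u=2\theta\,J^\top(J\bar z_j-J\bar z_k),$$
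and put $u=0$ if any part of this construction is impossible.

Since $\gamma<\frac12$, we have $\langle u,\bar z_j\rangle>\theta$ and $\langle u,\bar z_k\rangle<-\theta$. Thus $w+u$ fits example $j$ and $w-u$ fits example $k$. Both are outputs of learning rules. By claim 3, except with probability $0.02$, both have accuracy at most $\frac12+\epsilon$.

At least one of them is correct when $\langle w,z\rangle>0$, and both are correct when $\langle w,z\rangle>|\langle u,z\rangle|$. Adding their accuracies gives
$$(1-\epsilon)+P\big(\langle w,z\rangle>|\langle u,z\rangle|\big)\le1+2\epsilon.$$
Together with $\mathrm{err}(w)\le\epsilon$, this shows that $|\langle w,z\rangle|\le|\langle u,z\rangle|$ outside a set of mass $4\epsilon$. By (8), $|\langle u,\bar z\rangle|\le4\theta\gamma$ outside a set of mass $5\epsilon$. The vector $\tilde w=w/(4\theta\gamma)$ therefore satisfies
$$
P(|\langle\tilde w,\bar z\rangle|>1)\le9\epsilon,\qquad|\langle\tilde w,\bar z_i\rangle|\ge\frac1{4\gamma}=\frac{20}{\sqrt{9\epsilon}}\ \text{ for at least half of }S_1.
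$$

The failure probabilities above sum to $0.1$, so this event has probability at least $0.9$. Given $(P,S_0,\Gamma)$, the vectors $\bar z_i$ from $S_1$ are i.i.d., and the event is exactly (7) with $\beta=9\epsilon$. For small $\epsilon$ and large $N$, Lemma 3 thus forces
$$d>\frac{c_1n}{9\epsilon}\ge\frac{c_1}{18}\cdot\frac N\epsilon.\qquad∎$$
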